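# The Capacity of Recurrent Networks Storing Many Continuous Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recurrent network of $N$ binary neurons that must store $\alpha N$ continuous attractors. Each attractor is a $D$-dimensional torus, encoded by random place fields and sampled at $p$ positions. Battista and Monasson predicted that the optimal capacity decays as $(\log p)^{-D}$. We prove that this holds for $D=1$ and fails for every $D\ge2$. First, we establish a sharp phase transition and give an exact Gaussian formula for the capacity. Next, we determine its order: $1/\log p$ for $D=1$, $(\log p)^{1/4}/\sqrt p$ for $D=2$, and $p^{-2(D-1)/(3D-2)}$ for $D\ge3$. Finally, under a mild restriction on the size of the place fields, we show that the same law holds for Hopfield networks, whose weights are symmetric.

## 1 Introduction

**Motivation.** The classical theory of associative memory asks how many independent random patterns can be made fixed points of a recurrent network by an optimal choice of weights [Cov65, Gar88]. Memories of a continuous quantity, such as a position, are far from independent. They form a manifold on which neighbouring patterns differ in few neurons. A network may have to hold many such manifolds, or *maps*, for example one per environment.

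How does the number of storable maps depend on their resolution? Battista and Monasson [BM20] posed this question for optimal weights. They sampled $p$ positions on each $D$-dimensional map, which gives resolution $\epsilon\asymp p^{-1/D}$. By a non-rigorous extension of Gardner's theory, they predicted that the number of maps per neuron decays only as $|\log\epsilon|^{-D}$. If so, high resolution would be almost free.

**Contributions.** We determine the trade-off in every dimension. The capacity $\alpha_\star(p)$ is the largest number of maps per neuron that can be stored with a vanishing fraction of errors. We prove that it equals the reciprocal of an explicit Gaussian mean squared distance, and that its order is as follows.

| Dimension | Prediction of [BM20] | Order of $\alpha_\star(p)$ |
|---|---|---|
| $D=1$ | $(\log p)^{-1}$ | $(\log p)^{-1}$ |
| $D=2$ | $(\log p)^{-2}$ | $p^{-1/2}(\log p)^{1/4}$ |
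| $D\ge3$ | $(\log p)^{-D}$ | $p^{-2(D-1)/(3D-2)}$ |

Above capacity, every choice of weights makes a positive fraction of errors at every neuron. The prediction therefore also fails for error-free storage. Below a constant multiple of the capacity, all but an arbitrarily small fraction of the maps can be stored with no errors at all.

We also attain these orders with symmetric weights. Symmetry couples the neurons, since correcting the input of one disturbs the inputs of the others. We construct a correction whose effect on the other neurons is only a smaller Gaussian noise, so that it can be iterated.

### 1.1 Related works

For independent patterns and unconstrained weights, the capacity is given by [Cov65, Gar88], with proofs of Gardner's formula in [ST03, Sto13]. Symmetric weights were studied in [GGY89], by the replica method for strongly diluted networks. For fully connected symmetric networks, [HSK12] gives bounds between one and two independent patterns per neuron. The statistical physics analyses of multiple maps in [BT98, MR13] fix a Hebbian learning rule. The closest work is [BM20], whose model we use, with firing thresholds allowed. We know of no earlier rigorous determination of its capacity.

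Our capacity formula has the form of a statistical dimension [ALMT14]. It resembles the replica formula of [CLS18] for manifolds that each carry a single label. Here the label changes within each manifold, and this causes the decay in $p$. Separability thresholds for Gaussian data were obtained in [CS20] by conic geometry, and in [DKT19] by the convex Gaussian min-max theorem (CGMT) [Gor88, TOH15]. We follow [DKT19] in using the CGMT to decide feasibility. To pass to binary data, we use Lindeberg's method [Cha06] and a splitting of the weights into sparse and flat parts, as in [OT18].

Our small-ball estimate uses the chaining method of [Tal93]. The symmetric construction uses graph expansions of the kind developed for iterative algorithms in [BLM15, JP25]. Removing the linear part of an update is an idea familiar from orthogonal message passing [MP17].

## 2 Learning model

### 2.1 Data generation model

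Let $\mathbb T=\mathbb R^D/\mathbb Z^D$, with geodesic distance $|\cdot|$. Fix $r\in(0,1/2)$, and let $\varphi$ be the volume of a ball $B(x,r)$.

There are $N$ neurons and $L$ maps. In map $\ell$, neuron $i$ has the place field $B(\omega_{i\ell},r)$. The map is sampled at positions $X_\ell=(x_{\ell1},\dots,x_{\ell p})$. All centers and positions are independent and uniform on $\mathbb T$. The patterns are
$$s_i^{\ell\mu}=\mathbb 1\{|x_{\ell\mu}-\omega_{i\ell}|<r\}.$$

### 2.2 Storage conditions

A network consists of weights $W\in\mathbb R^{N\times N}$ with zero diagonal and thresholds $\theta\in\mathbb R^N$. Pattern $(\ell,\mu)$ is a strict fixed point if, for every $i$,
$$(2s_i^{\ell\mu}-1)\Big(\sum_jW_{ij}s_j^{\ell\mu}-\theta_i\Big)>0.\tag{1}$$
Let $\mathrm{Err}(W,\theta)$ be the fraction of the $NLp$ conditions (1) that fail.

## 3 Sharp asymptotics

All proofs are in the appendices.

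### 3.1 Asymptotic setting

We fix $D,r,p$ and let $N\to\infty$ with $L/N\to\alpha>0$. The load $\alpha$ is *achievable* if $\min_{W,\theta}\mathrm{Err}(W,\theta)\to0$ in probability. The capacity $\alpha_\star(p)$ is the supremum of the achievable loads. We define $\alpha_\star^{\rm sym}(p)$ in the same way under the constraint $W=W^T$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mathbb T)$, and put $b_x=\mathbb 1_{B(x,r)}-\varphi\in\mathcal H$. Let $g$ be an isonormal process on $\mathcal H$, that is, a centered Gaussian process with $\mathbb E\,g(u)g(v)=\langle u,v\rangle$.

Independently of $g$, draw a uniform center $\omega$ and uniform positions $X=(x_1,\dots,x_p)$. Set $y_\mu=1$ if $|x_\mu-\omega|<r$, and $y_\mu=-1$ otherwise. Let $E_X=\mathrm{span}\{b_{x_\mu}\}$, and let $g_X$ be the standard Gaussian vector in $E_X$ induced by $g$. Define
$$K(\theta)=\{z\in E_X:\ y_\mu(\langle z,b_{x_\mu}\rangle-\theta)\ge0\ \text{ for all }\mu\},$$
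$$\delta_p(\theta)=\mathbb E\,\mathrm{dist}^2(g_X,K(\theta)),\qquad \delta_p=\inf_{\theta\in\mathbb R}\delta_p(\theta).\tag{2}$$

Almost surely the $b_{x_\mu}$ are linearly independent, as one sees from their jumps across the boundaries of the balls. Call a map *$\kappa$-regular* if all eigenvalues of their Gram matrix are at least $\kappa$. This property depends only on the positions, and its probability tends to one as $\kappa\downarrow0$.

### 3.2 Regimes of storage: Phase transition

**Proposition 3.1 (Phase transition).** *For all $D,r,p$ we have $\alpha_\star(p)=1/\delta_p$. More precisely:*

1. *If $\alpha\delta_p<1$, then $\alpha$ is achievable.*
2. *If $\alpha\delta_p>1$, there is $\varepsilon>0$ such that, with probability $1-e^{-\Omega(N)}$, every network violates at least $\varepsilon N$ conditions at every neuron.*

For $p=1$ this is Gardner's formula for biased patterns.

Two very close positions can give patterns that differ in exactly one neuron, and no network stores such a pair. Once nearly degenerate maps are set aside, errors can be removed entirely at the cost of a constant factor.

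**Proposition 3.2 (Error-free storage).** *Let $\alpha\delta_p<2^{-10}$ and $\kappa>0$. With probability $1-e^{-\Omega(N)}$, some network has every pattern of every $\kappa$-regular map as a strict fixed point.*

### 3.3 High-resolution asymptotics

Define
$$\Psi=\Psi_D(p)=\begin{cases}\log p,&D=1,\\ \sqrt p\,(\log p)^{-1/4},&D=2,\\ p^{2(D-1)/(3D-2)},&D\ge3.\end{cases}$$
In the next two results, $c,C,p_0$ are positive constants that depend only on $D$ and $r$.

#### 3.3.1 Unconstrained weights

**Proposition 3.3 (Capacity–resolution law).** *For $p\ge p_0$ we have $c\Psi\le\delta_p\le C\Psi$. Hence $\alpha_\star(p)\asymp1/\Psi_D(p)$.*

#### 3.3.2 Symmetric weights

**Proposition 3.4 (Hopfield networks).** *Suppose also that $r<\sqrt D/4$. For $p\ge p_0$, every $\alpha\le c/\Psi$ is achievable with symmetric weights. Hence $\alpha_\star^{\rm sym}(p)\asymp1/\Psi_D(p)$.*

The extra assumption says that a closed ball of radius $2r$ does not cover the torus. It is automatic for $D\ge4$. For $D=1$ it reads $\varphi<1/2$, and for $D=2$ it reads $\varphi<\pi/8$.

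## 4 Discussion

In terms of the resolution $\epsilon=p^{-1/D}$, the capacity has order $\epsilon|\log\epsilon|^{1/4}$ in the plane and $\epsilon^{12/7}$ in three dimensions. Correlations still help, since the number $p\,\alpha_\star(p)$ of stored patterns per neuron diverges in every dimension.

The following heuristic, which Appendix C makes rigorous, explains the exponents for $D\ge2$. The input to a neuron must change sign at the boundary of its place field. Crosstalk from the other maps is a rough field, which varies by $\sqrt h$ over distance $h$. Three costs contribute to (2).

- A signal of slope $M$ across the boundary costs $M^2$. In the plane all scales contribute equally to the slope, and the cost drops to $M^2/\log p$.
- The $p\tau$ positions within distance $\tau$ of the boundary are fitted individually, at cost $p\tau$.
- At the other positions the signal is at least $M\tau$. The crosstalk must therefore be cancelled along the boundary down to scale $h=(M\tau)^2$, at cost $h^{1-D}$.

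Balancing the three costs gives $\Psi$.

## 5 Future work

We obtain the exact constant only for unconstrained weights and a vanishing error fraction. We do not prove that the factor $2^{-10}$ in Proposition 3.2 can be removed, nor that symmetric weights allow error-free storage. It would also be interesting to find the limit of $\delta_p/\Psi$, if it exists, and to treat graded place fields.

## Appendix A. Main analysis tools

### A.1 Known inequalities

**Gaussian min-max theorem** [Gor88, TOH15]. Let $G\in\mathbb R^{m\times n}$, $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^n$ have independent standard normal entries. For a compact set $A$ and a closed set $\mathcal K$, both nonempty, put
$$\Phi=\min_{z\in A}\mathrm{dist}(Gz,\mathcal K),\qquad \phi=\min_{z\in A}\big(\mathrm{dist}(\|z\|\mathbf g,\mathcal K)+\langle\mathbf h,z\rangle\big)_+ .$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If both sets are convex, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

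This is the theorem applied to $\min_{z\in A,k\in\mathcal K}\max_{\|u\|\le1}\langle u,Gz-k\rangle$. An unbounded $\mathcal K$ is exhausted by bounded sets, as in [DKT19].

**Šidák's inequality** [Sid67]. Centered jointly Gaussian variables satisfy $\mathbb P(|Y_k|\le t_k\ \forall k)\ge\prod_k\mathbb P(|Y_k|\le t_k)$.

**Transportation inequality** [Tal96]. For a standard Gaussian vector $\mathbf g$ and a closed set $S$,
$$\mathbb E\,\mathrm{dist}^2(\mathbf g,S)\le2\log\big(1/\mathbb P(\mathbf g\in S)\big).\tag{3}$$

**Small-ball method** ([Men15]; [Tro15, Prop. 5.1]). Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors, and let $\zeta=n^{-1/2}\sum_j\varepsilon_j\xi_j$ with independent random signs $\varepsilon_j$. Let $a,t>0$, and suppose $\mathbb P(|\langle\xi_1,u\rangle|\ge2a)\ge Q$ for all $u\in U$. Then, with probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in U}\Big(\sum_j\langle\xi_j,u\rangle^2\Big)^{1/2}\ge a(Q\sqrt n-t)-2\,\mathbb E\sup_{u\in U}\langle\zeta,u\rangle.\tag{4}$$

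### A.2 Replacement by Gaussian vectors

Let $n\le N$ and $L\le BN$. For $j\le n$ and $\ell\le L$, let $\xi_{j\ell}$ be independent, centered, isotropic vectors of norm at most $B$, in Euclidean spaces $E_\ell$ of dimension at most $p$. Put $q_\ell(z)=\sum_jz_j\xi_{j\ell}$. By the standard net argument, the operator norm of $q=(q_\ell)_\ell$ is $O(\sqrt N)$, both in expectation and with probability $1-e^{-N}$.

**Lemma A.1.** *Let $A\subset[-B/\sqrt N,B/\sqrt N]^n$ be compact and nonempty. Let $\psi_\ell:E_\ell\to[0,1]$ have derivatives up to order three bounded by $B$. Replacing all $\xi_{j\ell}$ by standard Gaussian vectors changes $\mathbb E\min_{z\in A}\sum_\ell\psi_\ell(q_\ell(z))$ by $o(N)$, uniformly for fixed $p,B$.*

*Proof.* Replace $A$ by a $\nu$-net in $A$ with at most $(1+2B/\nu)^n$ points. In either model this changes the expectation by $O(\nu N)$. Next, replace the minimum by
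$$-\beta^{-1}\log\sum_z\exp\Big(-\beta\sum_\ell\psi_\ell(q_\ell(z))\Big).$$
This costs at most $\beta^{-1}n\log(1+2B/\nu)$. The third derivatives of this function in a single $\xi_{j\ell}$ are $O_\beta(N^{-3/2})$. The first two moments match, so by Taylor's formula the $nL$ successive replacements cost $O_\beta(\sqrt N)$ in total. Let $N\to\infty$, then $\beta\to\infty$, then $\nu\to0$. ∎

## Appendix B. Unconstrained weights

### B.1 The problem of one neuron

The rows of $W$ can be chosen separately. Fix a neuron and $\kappa>0$, and let $w\in\mathbb R^n$, with $n=N-1$, be its incoming weights. Delete the maps that are not $\kappa$-regular; formally, give them the space $\{0\}$ and no conditions. Write $E_\ell,K_\ell(\theta),y_{\ell\mu}$ for the objects of Section 3.1 in map $\ell$. Let $\mathbf g=(\mathbf g_\ell)$ be standard Gaussian in $\bigoplus_\ell E_\ell$. Constants in this appendix may depend on $p,\kappa,\alpha$.

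Put $B=\sqrt{p/\kappa}$. Regularity gives the following fact:
$$\text{any }e_1,\dots,e_p\in[-t,t]\text{ equal }\langle z,b_{x_{\ell\mu}}\rangle\text{ for a unique }z\in E_\ell,\text{ and }\|z\|\le Bt.\tag{5}$$
Define $\xi_{j\ell}\in E_\ell$ by $\langle\xi_{j\ell},u\rangle=u(\omega_{j\ell})$ for $u\in E_\ell$. Given the positions and the neuron's own centers, these vectors are independent, centered and isotropic, with norm at most $B$. After shifting the threshold by $\varphi\sum_jw_j$, the conditions (1) become
$$m_{\ell\mu}(q_\ell(w),\theta)>0,\qquad\text{where } m_{\ell\mu}(z,\theta)=y_{\ell\mu}(\langle z,b_{x_{\ell\mu}}\rangle-\theta).$$

For $v\in\mathbb R^n$ and $s\ge0$, put $d_\ell=\mathrm{dist}(q_\ell(v)+s\mathbf g_\ell,K_\ell(\theta))$. Since $\|b_x\|\le1$, this distance is at least the violation of the first condition. The label $y_{\ell1}$ equals $1$ with probability $\varphi$, independently of the positions and of $q_\ell(v)+s\mathbf g_\ell$. Therefore
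$$\mathbb E\,d_1^2\ge c_0(\|v\|^2+s^2+\theta^2),\qquad c_0=\mathbb P(\text{regular})\min(\varphi,1-\varphi)\,\varphi(1-\varphi).\tag{6}$$

Let $\delta^\kappa(\theta)$ be $\mathbb E\,d_1^2$ for $v=0$ and $s=1$. These continuous functions increase to $\delta_p(\theta)$ as $\kappa\downarrow0$. By (6) they are uniformly coercive for small $\kappa$. Hence $\delta^\kappa:=\min_\theta\delta^\kappa(\theta)$ increases to $\delta_p$. Also $0<\delta_p\le\delta_p(0)\le p$.

### B.2 Proof of Proposition 3.1

**Part I: $\alpha\delta_p<1$.** Choose $\theta$ with $\alpha\delta_p(\theta)<1$. Let
$$\mathcal K=\{k:m_{\ell\mu}(k_\ell,\theta)\ge2t\text{ for all }\ell,\mu\}.$$
By (5) and the law of large numbers, if $t>0$ is small then $\mathrm{dist}(\mathbf g,\mathcal K)<\|\mathbf h\|$ with probability tending to one. Apply the convex min-max theorem with $A$ the unit ball. The choice $z=-\mathbf h/\|\mathbf h\|$ gives $\phi=0$. So, with probability tending to one, some $w$ with $\|w\|\le1$ satisfies $Gw\in\mathcal K$.

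Take the solution of least norm. By rotational invariance, its direction is uniform given its norm. Clipping its entries at $\pm M/\sqrt N$ therefore moves it by $O(M^{-2})$ in expected squared norm. Since $\|G\|=O(\sqrt N)$, the expected number of margins that fall below $t$ is $O(N/M^2)+o(N)$.

Let $\psi_\ell$ be the average over $\mu$ of a smooth step function of $m_{\ell\mu}$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[t,\infty)$. By Lemma A.1, the least number of failures in the binary model also has expectation $O(N/M^2)+o(N)$. Counting the deleted maps as failures gives
$$\limsup_N\mathbb E\min\mathrm{Err}\le O(M^{-2})+\mathbb P(\text{not regular}).$$
Let $M\to\infty$ and then $\kappa\downarrow0$.

**Part II: $\alpha\delta_p>1$.** Fix $\kappa$ with $\alpha\delta^\kappa>1$. Jensen's inequality in $q_1(v)$, together with $sK_1(\theta/s)=K_1(\theta)$, gives $\mathbb E\,d_1^2\ge s^2\delta^\kappa$. Combining this with (6), there is $\gamma>0$ such that
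$$(\alpha\mathbb E\,d_1^2)^{1/2}\ge s+\gamma\quad\text{whenever }\|v\|^2+s^2+\theta^2=1.\tag{7}$$

We will choose constants $M,\varepsilon,\nu,\eta$ in this order. Let $\chi$ be a smooth nonincreasing function, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
$$\psi_\ell(z)=p^{-1}\sum_\mu\chi\big(m_{\ell\mu}(z,\theta)/\varepsilon\big).$$
The number of failures is at least $\sum_\ell\psi_\ell(q_\ell(w))$.

Fix a set $S$ of $\lceil\eta N\rceil$ coordinates, and a triple $(v,s,\theta)$ as in (7) with $v$ supported on $S$. Let
$$A=\{z:\ z_S=0,\ \|z\|_\infty\le(\eta N)^{-1/2},\ |\|z\|-s|\le\nu\},\qquad F=\min_{z\in A}\sum_\ell\psi_\ell(q_\ell(v)+q_\ell(z)).$$
Triples for which $A$ is empty are ignored. All estimates below are uniform in $S$ and the triple.

*The Gaussian problem.* Let $\mathcal K=\{k:\sum_\ell\psi_\ell(k_\ell)\le\varepsilon N\}$. For $k\in\mathcal K$, at most $p\varepsilon N$ maps have a margin below $-\varepsilon$. In the other maps, $\mathrm{dist}(k_\ell,K_\ell(\theta))\le B\varepsilon$ by (5). Hence
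$$\mathrm{dist}(q(v)+s\mathbf g,\mathcal K)\ge\Big(\sum_\ell\min(d_\ell^2,M)-Mp\varepsilon N\Big)_+^{1/2}-B\varepsilon\sqrt L .$$
The $d_\ell$ are i.i.d. with uniformly bounded fourth moments. Take $M$ large and then $\varepsilon$ small. By (7), the right side exceeds $(s+\gamma/2)\sqrt N$ with probability tending to one.

Now take $\nu$ small. With probability tending to one, the auxiliary value for the sets $A$ and $\mathcal K-q(v)$ satisfies
$$\phi\ge(s+\gamma/2)\sqrt N-\nu\|\mathbf g\|-(s+\nu)\|\mathbf h\|>\gamma\sqrt N/4 .$$
By the min-max theorem, if the $\xi_{j\ell}$ with $j\notin S$ are replaced by Gaussians, then $F>\varepsilon N$ with probability tending to one.

*The binary problem.* Apply Lemma A.1 conditionally on the positions, the neuron's own centers and $q(v)$. It gives $\mathbb EF\ge\varepsilon N-o(N)$. The maps are independent, and changing one map changes $F$ by at most $1$. By McDiarmid's inequality, $\mathbb P(F\le\varepsilon N/2)\le e^{-c_1N}$ for large $N$. Here $c_1$ depends only on $\varepsilon$ and $\alpha$.

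*Union bound.* For each $S$, take a $\nu$-net of the triples. The total number of choices is $\exp(O(N\eta\log(1/\eta\nu)))$, which is below $e^{c_1N/2}$ for small $\eta$. So, with probability $1-e^{-\Omega(N)}$, we have $F>\varepsilon N/2$ for all these choices and $\|q\|_{\rm op}=O(\sqrt N)$.

Finally, consider any $(w,\theta)$. If it is zero, all conditions fail. Otherwise normalize it to unit length. Let $S$ index the $\lceil\eta N\rceil$ largest $|w_j|$, and write $w=v+z$ with $v=w_S$. Then $\|z\|_\infty\le(\eta N)^{-1/2}$. Choose the net point nearest to $(v,\|z\|,\theta)$; the vector $z$ lies in its set $A$. Replacing $v$ and $\theta$ by their net values changes $\sum_\ell\psi_\ell$ by $O_\varepsilon(\nu N)$. For small $\nu$, at least $\varepsilon N/4$ conditions therefore fail. A union bound over the neurons finishes the proof. ∎

### B.3 Proof of Proposition 3.2

Put $\xi_j=(\xi_{j\ell})_\ell$. Let $U$ be the set of unit vectors $u=(u_\ell)$ of the form
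$$u_\ell=\sum_\mu\lambda_{\ell\mu}y_{\ell\mu}b_{x_{\ell\mu}},\qquad\lambda\ge0,\qquad\sum_{\ell,\mu}\lambda_{\ell\mu}y_{\ell\mu}=0.$$
By Gordan's alternative, the neuron's conditions can all be met unless some $u\in U$ is orthogonal to every $\xi_j$. We exclude this using (4), conditionally on the positions and the neuron's own centers.

Fix $\theta$ and $\beta<1/32$ with $\alpha\delta_p(\theta)<\beta^2$. With $\zeta$ as in (4), let $e_\ell=\mathrm{dist}(-\zeta_\ell,K_\ell(\theta))$. The conditional fourth moments of the $e_\ell$ are uniformly bounded. By the central limit theorem, $\mathbb E\,e_1^2\to\delta^\kappa(\theta)\le\delta_p(\theta)$. By Hoeffding's inequality, the conditional expectation of $\|e\|_2^2$ is at most $\beta^2N$ with probability $1-e^{-\Omega(N)}$.

Every $k\in\prod_\ell K_\ell(\theta)$ satisfies $\langle u,k\rangle\ge0$ for $u\in U$. Taking $k$ nearest to $-\zeta$ gives $\langle\zeta,u\rangle\le\sum_\ell\|u_\ell\|e_\ell$. Let $T(u)$ be the norm of $u$ outside its $\lceil\sqrt N\rceil$ largest blocks. Then
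$$\mathbb E\sup_{u\in U,\ T(u)\le t}\langle\zeta,u\rangle\le t\,\mathbb E\|e\|_2+\lceil\sqrt N\rceil^{1/4}\,\mathbb E\|e\|_4\le t\beta\sqrt N+o(\sqrt N).$$

By the Paley–Zygmund inequality, there is a constant $t_0\in(0,1)$ with $\mathbb P(|\langle\xi_1,u\rangle|\ge1/2)\ge t_0$ for all unit vectors $u$. On the class $T(u)\le t_0$, inequality (4) gives the lower bound $t_0\sqrt N(1/8-2\beta-o(1))$.

Cover the rest of $U$ by finitely many classes $t/2\le T(u)\le t$, with $t\ge t_0$. Outside the largest blocks, the independent summands of $\langle\xi_1,u\rangle$ are bounded by $BN^{-1/4}$. By the Berry–Esseen theorem, their sum is asymptotically Gaussian, uniformly in $u$, with standard deviation at least $t/2$. A shift cannot increase the Gaussian measure of a symmetric interval. So $\mathbb P(|\langle\xi_1,u\rangle|\ge t/4)\ge0.6$ for large $N$, and (4) gives the lower bound $t\sqrt N(1/16-2\beta-o(1))$.

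All these lower bounds are positive and hold with probability $1-e^{-\Omega(N)}$. Take a union bound over the classes and the neurons. ∎

## Appendix C. Proof of Proposition 3.3

From now on, constants depend only on $D$ and $r$, and $p$ is large. Put $\tau=\Psi/p$. For $D\ge2$, put $h=\Psi^{-1/(D-1)}$. Let $\Lambda=\log p$ if $D=2$, and $\Lambda=1$ if $D\ge3$. The definition of $\Psi$ gives
$$\tau\le h,\qquad p\,\tau h^{D-1}=1,\qquad\Psi\Lambda\tau^2=h.\tag{8}$$
Fix $0<\rho\le\frac14\min(r,\frac12-r)$. If $r<\sqrt D/4$, require also that $2r+\rho<\sqrt D/2$. Write $d(x)=\big||x|-r\big|$.

### C.1 Upper bound

**The signal.** For $t\le\rho$, let $a_t$ be the uniform probability density on $B(0,t)$. The convolution $a_t*\mathbb 1_{B(0,r)}$ is a nonincreasing function $F_t$ of $|x|$.

As two balls move apart, their overlap decreases at a rate equal to the $(D-1)$-volume of the disc spanned by the intersection of their boundaries. For $D=1$ the rate is $1$. When $d(x)\le t/4$, this disc has radius at least $t/2$. Hence
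$$|F_t(|x|)-F_t(r)|\ge c\min(d(x)/t,1).$$

For $0\le k\le\log_2p$, let $t_k=2^{-k}\rho$. Set $\gamma_0=\sqrt\Psi$, and $\gamma_k=\sqrt{\Psi/\log p}$ for $k\ge1$. Define
$$a=\sum_k\gamma_kt_k^{D/2}a_{t_k},\qquad F=\sum_k\gamma_kt_k^{D/2}F_{t_k},\qquad f(x)=|F(|x|)-F(r)|.$$
The functions $t_k^{D/2}a_{t_k}$ have inner products $C2^{-|k-l|D/2}$. Therefore
$$\|a\|^2\le C\Psi,\qquad f(x)\ge c\sum_k\gamma_kt_k^{D/2}\min(d(x)/t_k,1).\tag{9}$$
With $\bar a=a-\int a$ and $\theta_0=F(r)-\varphi\int a$, we have
$$y_\mu\big(\langle\bar a(\cdot-\omega),b_{x_\mu}\rangle-\theta_0\big)=f(x_\mu-\omega).\tag{10}$$

**The noise.** Consider the symmetric convex set
$$\mathcal T=\{z\in E_X:\ |\langle z,b_{x_\mu}\rangle|\le f(x_\mu-\omega)\text{ for all }\mu\}.$$

**Lemma C.1.** *For every $X$, we have $\mathbb E_{\omega,g}\,\mathrm{dist}^2(g_X,\mathcal T)\le C\Psi$.*

By (10), $K(\theta_0)$ contains a translate of $\mathcal T$ by a vector of norm at most $\|a\|$. So the lemma implies $\delta_p\le C\Psi$.

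*Proof.* Fix $\omega$ and use it as the origin. Divide $\{x:d(x)\ge\tau\}$ into $O(\log p)$ shells $\{s\le d(x)<2s\}$, with $s=2^j\tau$. Assign to each shell the length
$$u(s)=\begin{cases}s,&D=1,\\ s^2/h,&D=2\text{ and }s>h,\\ h(s/\tau)^2,&\text{otherwise.}\end{cases}$$

We claim that $f^2\ge c\,u(s)$ on the shell. This follows from (8) and (9), case by case.

- For $D=1$, use one term with $t_k\asymp s$.
- For $D=2$ and $s\le h$, use the terms with $t_k\ge s$, of which there are at least $c\log p$.
- In the remaining cases, use the term $k=0$.

Also $u(s)\ge s$. So the shell is covered by $Cn(s)$ balls of radius $u(s)$, where $n(s)=1+u(s)^{1-D}$. Summing over the shells gives $\sum_sn(s)\le C\Psi$.

In a given shell, let $\mathcal N_k$ be a maximal $4^{-k}u(s)$-separated subset of the sample positions. Then $|\mathcal N_k|\le C4^{kD}n(s)$, and for large $k$ the set $\mathcal N_k$ contains all positions in the shell. Let $V$ be the span of the $b_x$, where $x$ ranges over the sets $\mathcal N_0$ of all shells and over the sample positions with $d(x)<\tau$. Then
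$$\mathbb E_\omega\dim V\le C\Psi+Cp\tau\le C\Psi.$$

Let $g'$ be the component of $g_X$ orthogonal to $V$. For $k\ge1$, link each $x\in\mathcal N_k$ to a nearest $x'\in\mathcal N_{k-1}$. Since $\|b_x-b_{x'}\|^2\le C|x-x'|$, the variable $\langle g',b_x-b_{x'}\rangle$ has standard deviation at most $C2^{-k}\sqrt{u(s)}$. Suppose every link satisfies
$$|\langle g',b_x-b_{x'}\rangle|\le c'2^{-k/2}\sqrt{u(s)}$$
for a small constant $c'$. Summing along chains shows that $g'\in\mathcal T$. By Šidák's inequality, with $Z$ standard normal,
$$-\log\mathbb P(g'\in\mathcal T)\le\sum_s\sum_{k\ge1}C4^{kD}n(s)\big(-\log\mathbb P(|Z|\le c2^{k/2})\big)\le C\Psi.$$
Apply (3) in $E_X\cap V^\perp$. This gives $\mathbb E_g\,\mathrm{dist}^2(g_X,\mathcal T)\le\dim V+C\Psi$. Average over $\omega$. ∎

### C.2 Lower bound

Take $\omega=0$. Call $u=\sum_\mu c_\mu b_{x_\mu}$ *admissible* if $y_\mu c_\mu\ge0$ for all $\mu$ and $\sum_\mu c_\mu=0$. In that case $\langle z,u\rangle\ge0$ for every $z\in K(\theta)$ and every $\theta$.

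Suppose the $u_k$ are admissible, depend only on $X$, and have Gram matrix $\Gamma$. For $z\in K(\theta)$,
$$\|\Gamma\|\,\|g_X-z\|^2\ge\sum_k\langle g_X-z,u_k\rangle^2\ge\sum_k\min(g(u_k),0)^2.$$
Taking expectations gives
$$\delta_p\ge\mathbb E\,\frac{\mathrm{tr}\,\Gamma}{2\|\Gamma\|},\tag{11}$$
where an empty family contributes zero.

Let $v_m$ be the volume of the unit ball in $\mathbb R^m$. For $|x-x'|<\min(2r,1-2r)$,
$$\langle b_x,b_{x'}\rangle=\varphi(1-\varphi)-\mathcal V(|x-x'|),\qquad\mathcal V(s)=v_{D-1}\int_0^s(r^2-t^2/4)^{(D-1)/2}\,dt.\tag{12}$$

**Case $D=1$.** For each $t=4^{-k}\rho\ge1/p$, look for sample positions $x_k^+\in[r-2t,r-t]$ and $x_k^-\in[r+t,r+2t]$. Both exist with probability at least $c$. If they do, $u_k=b_{x_k^+}-b_{x_k^-}$ is admissible.

By (12), $\langle u_k,u_l\rangle$ is twice the length of $[x_k^+,x_k^-]\cap[x_l^+,x_l^-]$. After normalizing the $u_k$, we get $|\Gamma_{kl}|\le C2^{-|k-l|}$. So $\|\Gamma\|\le C$, and (11) gives $\delta_p\ge c\log p$.

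**Case $D\ge2$.** Near a point of the sphere $|x|=r$, take smooth coordinates $(t,s)\in\mathbb R^{D-1}\times\mathbb R$ with $s=|x|-r$. The function $\mathcal V$ is odd and analytic near zero. So, in a small coordinate patch, the derivatives of order $j\ge1$ of the kernel (12) are $O(|x-x'|^{1-j})$.

*A stencil.* Choose points $t_1,\dots,t_J\in(0,1)^{D-1}$ at which interpolation by polynomials of degree at most $D$ has a unique solution. Choose $t_0\in(0,1)^{D-1}$ at which none of the Lagrange basis polynomials vanishes. There are then nonzero coefficients $c_0=1,c_1,\dots,c_J$ such that
$$\sum_jc_jP(t_j)=0\quad\text{whenever }\deg P\le D.\tag{13}$$
These coefficients depend continuously on the points. Fix $\eta>0$ so small that, when each point moves by at most $\eta$, the points stay separated and inside the cube, and the coefficients stay bounded and keep their signs.

*The vectors.* The patch contains $\asymp h^{1-D}=\Psi$ cells
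$$h\big(3k+[0,1]^{D-1}\big)\times[-\tau,\tau],\qquad k\in\mathbb Z^{D-1}.$$
Call cell $k$ *good* if, for each $j$, it contains a sample position $(t,s)$ with $|t-h(3k+t_j)|\le\eta h$ and $sc_j<0$. These $J+1$ disjoint regions have volumes $\asymp1/p$ by (8). So each cell is good with probability at least $c$.

In a good cell, select one position $x_j$ from each region. Put $u_k=\sum_jc_jb_{x_j}$, using the coefficients (13) for the tangential coordinates of these positions. This vector is admissible.

*Diagonal entries.* By (12),
$$\|u_k\|^2=-\mathcal V'(0)\sum_{j,j'}c_jc_{j'}|x_j-x_{j'}|+O(h^3).$$
The mutual distances of the selected positions are $\asymp h$, since $\tau\le h$. Euclidean distance is strictly conditionally negative definite. By rescaling and compactness, $\|u_k\|^2\asymp h$.

*Off-diagonal entries.* Let $Q$ be a smooth function on a good cell. Move each $x_j$ to $s=0$, then use Taylor's formula and (13). This gives
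$$\Big|\sum_jc_jQ(x_j)\Big|\le C\big(\tau\sup|\nabla Q|+h^{D+1}\sup|\nabla^{D+1}Q|\big).$$
Apply this in both variables of the kernel. For $k\ne l$ and $\Delta=h|k-l|$, we obtain
$$|\Gamma_{kl}|\le C\Delta\Big(\frac\tau\Delta+\Big(\frac h\Delta\Big)^{D+1}\Big)^2\le\frac{C\tau^2}{h|k-l|}+\frac{Ch}{|k-l|^{2D+1}}.$$
Sum over $l\in\mathbb Z^{D-1}$ with $0<|k-l|\le C/h$. The first term contributes at most $C\tau^2\Psi\Lambda$, which equals $Ch$ by (8). The second contributes at most $Ch$.

Thus $\|\Gamma\|\le Ch$, while $\mathbb E\,\mathrm{tr}\,\Gamma\ge ch\Psi$. By (11), $\delta_p\ge c\Psi$. ∎

## Appendix D. Symmetric weights

The upper bound in Proposition 3.4 follows from $\alpha_\star^{\rm sym}\le\alpha_\star$. For the lower bound, we start from Hebbian weights with kernel $\bar a$ and repeatedly correct the crosstalk.

### D.1 A correction with no linear part

**Lemma D.1.** *There is an $\mathcal H$-valued function $R=R(X,\omega,g)$, odd in $g$, such that:*

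1. $\mathbb E\|R\|^2\le C_1\Psi$;
2. $|g(b_{x_\mu})-\langle R,b_{x_\mu}\rangle|\le C_1f(x_\mu-\omega)$ *for all $\mu$;*
3. $\mathbb E[R\,g(u)\mid X]=0$ *for all $u\in\mathcal H$.*

*Proof.* Since $2r+\rho<\sqrt D/2$, some small ball is disjoint from $B(0,2r+\rho)$. Let $\chi$ be the uniform density on it, and put $\chi_\omega=\chi(\cdot-\omega)$. Define uniformly bounded operators on $\mathcal H$ by
$$P_\omega v=\chi_\omega\cdot(v-\langle\chi_\omega,v\rangle).$$
Their average over $\omega$ is the Fourier multiplier $1-|\hat\chi(k)|^2$. This is bounded below for $k\ne0$, because $|\hat\chi(k)|<1$ and $\hat\chi(k)\to0$. So $Q_\omega=P_\omega(\mathbb EP_\omega)^{-1}$ satisfies $\|Q_\omega\|\le C$ and $\mathbb EQ_\omega=I$. The function $Q_\omega v$ has integral zero and vanishes on $B(\omega,2r+\rho)$. Hence
$$\langle Q_\omega v,b_x\rangle=0\quad\text{if }|x-\omega|\le r+\rho.\tag{14}$$

Let $R_0=g_X-\Pi_{\mathcal T}(g_X)$, where $\Pi_{\mathcal T}$ is the Euclidean projection onto $\mathcal T$. Put $A_X=\mathbb E[R_0g_X^T\mid X]$. Bessel's inequality and Lemma C.1 give $\|A_X\|_F^2\le C\Psi$. Choose measurably an orthonormal eigenbasis $(e_k)$ of $A_X^TA_X$ in $E_X$, and let
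$$S=\sqrt{\pi/2}\,\sum_k\mathrm{sign}(g(e_k))\,e_k.$$
Then $\mathbb E[Sg_X^T\mid X]=I$ and $\|A_XS\|^2=\frac\pi2\|A_X\|_F^2\le C\Psi$.

Define $R=R_0-Q_\omega A_XS$. Oddness and properties 1 and 3 follow directly. For property 2, write
$$g(b_{x_\mu})-\langle R,b_{x_\mu}\rangle=\langle\Pi_{\mathcal T}g_X,b_{x_\mu}\rangle+\langle Q_\omega A_XS,b_{x_\mu}\rangle.$$
The first term has modulus at most $f(x_\mu-\omega)$. By (14), the second vanishes unless $|x_\mu-\omega|>r+\rho$. In that case it is $O(\sqrt\Psi)$, while $f(x_\mu-\omega)\ge c\sqrt\Psi$ by (9). ∎

### D.2 Diagrams

A *diagram* $\gamma$ is a finite simple bipartite graph with neuron vertices and map vertices. It has two ordered roots, the first of which is a neuron, and no other vertex is isolated. Each edge $e$ carries a bounded function $h_e\in\mathcal H$. Each map vertex $m$ carries a bounded function $k_m$ on $\mathbb T^p$.

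If $\gamma$ has $v$ non-root vertices, put
$$Z_\gamma(\cdot,\cdot)=N^{-v/2}\sum_\iota\ \prod_{e=\{j,m\}}h_e(\omega_{\iota(j)\iota(m)})\ \prod_mk_m(X_{\iota(m)}).$$
The sum runs over injective labellings of the vertices by neurons and maps. The two arguments are the labels of the roots. Diagonal entries of neuron–neuron diagrams are zero. All constructions extend linearly to finite combinations of diagrams.

We condition on $X_1,X_2,\dots$. Almost surely, the law of large numbers holds for all finite products of the functions $k_m$ that we use. We write $\approx$ when a difference tends to zero in $L^q$ for every $q<\infty$.

Edge functions have mean zero. So two labellings contribute to $\mathbb EZ_\gamma Z_{\gamma'}$ only if they give the same set of labelled edges. It follows that
$$\mathbb EZ_\gamma Z_{\gamma'}\to\langle\gamma,\gamma'\rangle:=\sum\ \prod_e\langle h_e,h'_e\rangle\prod_{m\text{ non-root}}\alpha\,\mathbb E[k_mk'_m].\tag{15}$$
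The sum is over root-preserving graph isomorphisms. A map root with label $\ell$ contributes the extra factor $k(X_\ell)k'(X_\ell)$.

We use three further notions.

- A neuron–map diagram is *prime* if its roots are not adjacent, its map root carries the function $1$, and its non-root vertices induce a nonempty connected graph.
- The diagram $\pi_1\|\cdots\|\pi_m$ is obtained by gluing the primes $\pi_j$ at their roots.
- For a neuron–neuron diagram $\Gamma$ and a bounded $u\in\mathcal H$, the diagram $\Gamma u$ is obtained by attaching an edge carrying $u$ to the second root. The new map vertex carries $1$ and becomes the second root.

By (15), $\langle\Gamma u,\Gamma'u'\rangle=\langle\Gamma,\Gamma'\rangle\langle u,u'\rangle$.

**Lemma D.2.**

(a) *For primes $\pi_1,\dots,\pi_m$, the variables $Z_{\pi_j}(1,1)$ are independent of $\omega_{11}$. They converge jointly, in moments, to centered Gaussians with covariance (15). Moreover,*
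$$Z_{\pi_1\|\cdots\|\pi_m}\approx\ :\!Z_{\pi_1}\cdots Z_{\pi_m}\!:\,,$$
*where the right side is the Wick polynomial for this covariance.*

(b) *For a neuron–neuron diagram $\Gamma$ whose second root is not isolated,*
$$N^{-1/2}\sum_jZ_\Gamma(1,j)\,u(\omega_{j1})\approx Z_{\Gamma u}(1,1)+\langle h,u\rangle Z_{\Gamma^-}(1,1).$$
*The last term is present only if the second root has degree one. In that case $h$ is the function on its edge, and $\Gamma^-$ is obtained by deleting this root and making its neighbour the second root.*

*Proof.* Expand a product $Z_\gamma Z_{\gamma'}$ according to which non-root vertices share a label. Suppose that $t$ pairs do. On each doubled edge, write $hh'$ as $\langle h,h'\rangle$ plus a mean-zero function. The edge is then either erased or kept with a new function.

Suppose that $s$ non-root vertices become isolated. Only shared vertices can do so, so $s\le t$. Summing out an isolated vertex gives $N$ for a neuron, or $\sum_\ell k(X_\ell)k'(X_\ell)$ for a map. Excluding the labels already in use adds diagrams whose coefficients are $O(1)$ in place of $O(N)$. Each term is therefore a combination of diagrams with coefficients $O(N^{(s-t)/2})$. In particular, all moments of diagrams are bounded, and only the terms with $s=t$ survive in the limit.

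Apply this to a prime $\pi$ and $\gamma=\pi_1\|\cdots\|\pi_m$. The term $t=0$ is $Z_{\pi\|\gamma}$. If $s=t>0$, every edge at a shared vertex is doubled and erased. So all non-root neighbours of a shared vertex are shared too. By connectedness, the matching is an isomorphism from $\pi$ onto one of the $\pi_j$. Hence
$$Z_\pi Z_\gamma\approx Z_{\pi\|\gamma}+\sum_j\langle\pi,\pi_j\rangle Z_{\gamma\setminus\pi_j}.$$
This is the recursion that defines Wick products, so the Wick formula follows by induction. Every diagram with an edge has mean zero, so the joint moments converge to Gaussian moments. No prime involves $\omega_{11}$. This proves (a).

For (b), the labellings in which no map vertex of $\Gamma$ has label $1$ give exactly $Z_{\Gamma u}$. Otherwise, make the map vertex with label $1$ the second root. The number of non-root vertices is then unchanged, so the factor $N^{-1/2}$ makes the term negligible unless a non-root vertex becomes isolated. Only the former second root can become isolated, and only when its single edge is doubled and erased. Summing over its label gives the factor $N\langle h,u\rangle(1+o(1))$, which yields the stated term. ∎

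### D.3 Proof of Proposition 3.4

**Polynomial approximation.** Fix $\eta\in(0,1)$. Choose an even, mean-zero trigonometric polynomial $\tilde a$ with $\|\tilde a-\bar a\|\le\eta$.

Expand $R$ in Wiener chaos. Only odd orders occur. By Lemma D.1(3), the first-order coefficient has mean zero in $\omega$. So $R$ is within $\eta$ in $L^2$ of a finite sum $\tilde R$ of terms
$$k(X)\,h(\omega)\ :\!g(u_1)\cdots g(u_m)\!:\ v.\tag{16}$$
Here $k$ and $h$ are bounded, and $u_1,\dots,u_m,v\in\mathcal H$ are bounded. In each term,
$$\text{either }h=1\text{ and }m\ge3,\qquad\text{or }h\in\mathcal H\text{ and }m\ge1.\tag{17}$$

**The weights.** We construct combinations $\Gamma_0,\Gamma_1,\dots$ of neuron–neuron diagrams, each invariant under exchanging the roots. Every diagram used will be connected, and will stay connected when either root is deleted. Thus $\Gamma_tu$ is a combination of primes.

Put $\sigma_t^2=\langle\Gamma_t,\Gamma_t\rangle$, and stop the construction if $\sigma_t=0$. By Lemma D.2(a), the variables $Z_{\Gamma_tu}(1,1)/\sigma_t$ converge jointly to variables $g_t(u)$. The $g_t$ are jointly Gaussian isonormal processes, independent of $(X,\omega)=(X_1,\omega_{11})$. Write
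$$I_t(u)=N^{-1/2}\sum_jZ_{\Gamma_t}(1,j)\,u(\omega_{j1}).$$

The kernel $\tilde a(\omega'-\omega)$ is a finite sum of products of mean-zero functions of $\omega$ and $\omega'$. Let $\Gamma_0$ be the corresponding combination of two-edge paths, so that
$$Z_{\Gamma_0}(i,j)=N^{-1/2}\sum_\ell\tilde a(\omega_{j\ell}-\omega_{i\ell})\qquad(i\ne j).$$
Then $\sigma_0=\sqrt\alpha\,\|\tilde a\|$, and Lemma D.2(b) gives
$$I_0(u)\Rightarrow\langle\tilde a(\cdot-\omega),u\rangle+\sigma_0g_0(u).\tag{18}$$

Given $\Gamma_t$, turn each term (16) into diagrams in three steps.

1. Form $\sigma_t^{-m}(\Gamma_tu_1\|\cdots\|\Gamma_tu_m)$ and put $k$ on the map root.
2. If $h\in\mathcal H$, join the two roots by an edge carrying $h$.
3. Attach to the map root an edge carrying $v$, and make the new neuron vertex the second root.

Let $\Theta_t$ be the sum over all terms, and let $\Theta_t^T$ be the same sum with the roots exchanged. Define
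$$\Gamma_{t+1}=-\sigma_t(\Theta_t+\Theta_t^T).$$
The connectedness properties are preserved, since the non-root part of every glued prime is adjacent to both roots.

By (15) and Lemma D.2(a), $\langle\Theta_t,\Theta_t\rangle=\alpha\mathbb E\|\tilde R\|^2$. Hence
$$\sigma_{t+1}\le2\sigma_t\big(\alpha\mathbb E\|\tilde R\|^2\big)^{1/2}.\tag{19}$$

In $\Theta_t$ the second root has degree one, so the last term of Lemma D.2(b) reproduces $\tilde R$. In $\Theta_t^T$ the second root has degree at least two by (17), so that term is absent. Therefore
$$I_{t+1}(u)\Rightarrow-\sigma_t\langle\tilde R(X,\omega,g_t),u\rangle+\sigma_{t+1}g_{t+1}(u).\tag{20}$$
The limits (18) and (20) hold jointly.

Fix a number of rounds $T$, and set
$$W=N^{-1/2}\sum_{t=0}^TZ_{\Gamma_t},\qquad\theta_i=\theta_0+\varphi\sum_jW_{ij}.$$
The matrix $W$ is symmetric with zero diagonal.

**The error fraction.** Suppose $\alpha\le c/\Psi$ with $c$ small. By (9), Lemma D.1(1) and (19), we have $\sigma_0\le1/(4C_1)$ and $\sigma_{t+1}\le\sigma_t/2$, for every $\eta\in(0,1)$.

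Put $b=b_{x_1}$. By (18) and (20), the left side of (1) for $i=\ell=\mu=1$ converges in distribution to
$$y_1\Big(\langle\tilde a(\cdot-\omega),b\rangle-\theta_0+\sum_{t<T}\sigma_t\big[g_t(b)-\langle\tilde R(X,\omega,g_t),b\rangle\big]+\sigma_Tg_T(b)\Big).$$
Replace $\tilde a$ by $\bar a$ and $\tilde R$ by $R$, and drop the last term. This changes the expression by a variable $\mathcal E$ with $\|\mathcal E\|_{L^2}\le C(\eta+2^{-T})$. By (10) and Lemma D.1(2), the resulting expression is at least
$$(1-2\sigma_0C_1)f(x_1-\omega)\ge\tfrac12f(x_1-\omega).$$

All conditions (1) have the same failure probability. The portmanteau theorem, followed by averaging over the positions, gives
$$\limsup_N\mathbb E\,\mathrm{Err}(W,\theta)\le\mathbb P\big(|\mathcal E|\ge\tfrac12f(x_1-\omega)\big).$$
Since $f(x_1-\omega)>0$ almost surely, the right side tends to zero as $\eta\to0$ and $T\to\infty$. So the least error fraction over symmetric networks tends to zero in expectation, and $\alpha$ is achievable. ∎
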